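# The Breakdown Point of the Empirical Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the orthogonality functions are unbounded, the empirical likelihood (EL) estimator has an unbounded influence function and is regarded as not robust. We show that in some such models it nevertheless withstands a fixed fraction of arbitrary outliers added to the sample, and we determine this fraction. Under continuity and the usual convex hull conditions, we obtain an exact formula for the breakdown point of the EL ratio statistic in every moment condition model. If this number is positive, and distant parameter values cannot keep mass on the whole sample, it is also the breakdown point of the estimator. For polynomial models and samples in general position it equals, up to $O(1/n)$, a rational number that does not depend on the sample. For mean–covariance models we express it through two eigenvalues. In the model where the variance is twice the mean, the EL estimator has breakdown point $1/3$. The other Cressie–Read estimators there have breakdown point $0$ for a negative index and, asymptotically, $1/2$ for a positive index.

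**Keywords:** moment condition models; empirical likelihood; breakdown point; robustness; divergences

## 1. Introduction

Let $g=(g_1,\dots,g_\ell)^\top$ be a vector of orthogonality functions on $\mathcal X\times\Theta$, where $\mathcal X\subset\mathbb R^q$ and $\Theta\subset\mathbb R^d$. The corresponding moment condition model is the union of the sets of probability measures (p.m.)

$$\mathcal M_\theta:=\Big\{Q:\ \int g(x,\theta)\,dQ(x)=0\Big\},\qquad\theta\in\Theta .$$

Given observations $X_1,\dots,X_n$ from some $P_0\in\mathcal M_{\theta_0}$, the EL estimator [1,2] minimizes the modified Kullback–Leibler divergence between $\mathcal M_\theta$ and the empirical measure [3]. It is efficient and has favorable higher-order properties [4].

Its influence function is linear in $g$ [5], and hence typically unbounded. Under misspecification it may also lose root-$n$ consistency [6]. Ronchetti and Trojani [7], Lô and Ronchetti [8], and Keziou and Toma [9] therefore replace $g$ by a bounded function, recentered with the help of a parametric reference model. Other remedies use the Hellinger distance [10], filter the data [11], or estimate the moments robustly [12]. All of them change the estimator.

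The influence function lets the fraction of outliers vanish while their position is fixed. It does not say whether a fixed fraction of outliers, placed anywhere, can carry the estimator away. That is measured by the breakdown point [13], which to our knowledge has not been determined for EL in overidentified models.

The closest result is due to Bondell and Stefanski [14]. They construct a two-stage generalized EL regression estimator that attains the maximal breakdown point through a constraint on the squared residuals. Breakdown has also been studied for EL confidence intervals for location [15], for the implied probability bootstrap [16], and for minimum divergence estimators in parametric models [17,18]. Liang and Chen [19] study the global maximum of EL without contamination.

**Example 1** ([1]). *Let $\mathbb E X=\theta$ and $\operatorname{Var}X=v(\theta)$, with $v$ known. Keziou and Toma [9] use the case $v(\theta)=2\theta$ to illustrate the lack of robustness of EL. We shall see that the breakdown point of EL is $1/3$ in that case. It is $1/2$ for $v(\theta)=1$ and $0$ for $v(\theta)=1+\theta^2$. The influence function is unbounded in all three cases.*

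Our starting point is that the EL criterion always lies within $\log(\ell+1)$ of an average loss. The loss at $x$ is minus the logarithm of the largest mass that the model can give to $x$. This leads to a general formula for the breakdown point (Theorem 1), valid for the EL ratio statistic and, under conditions stated there, for the estimator. Theorem 2 shows that for polynomial models and samples in general position the formula is distribution-free up to $O(1/n)$, has a rational limit, and gives the critical number of outliers up to a bounded error. Theorem 3 evaluates it for mean–covariance models. Theorem 4 shows, for a class of these models, that EL is the critical member of the Cressie–Read family. Section 3 contains examples, including one in which a correct additional restriction lowers the breakdown point.

## 2. The Breakdown Point of the Empirical Likelihood Estimator

### 2.1. Maximal Masses and the Empirical Likelihood Criterion

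The set $\Theta$ is locally compact, and $\theta\to\infty$ means that $\theta$ leaves every compact subset of $\Theta$. We write $\mathbf X$ for the set of observations and $P_n$ for the empirical measure. The sample is fixed unless stated otherwise. Positive constants $c,C$ may depend on the sample, but not on $\theta$ or on the outliers. The following assumption is always in force.

**Assumption 1.** (a) *For every $x$, $g(x,\cdot)$ is continuous. For every $\theta$, the origin is interior to the convex hull of $g(\mathcal X,\theta)$.*

(b) *The origin is interior to the convex hull of $g(\mathbf X,\theta_0)$.*

For an i.i.d. sample from $P_0\in\mathcal M_{\theta_0}$, part (b) holds almost surely for large $n$, unless $g(X_1,\theta_0)$ is concentrated on a hyperplane.

For a finite set $S\subset\mathcal X$, let $\mathcal M_\theta(S)$ be the set of elements of $\mathcal M_\theta$ supported in $S$. For a p.m. $P$ with support $S$, the EL criterion is

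$$\Lambda(P,\theta):=\min_{Q\in\mathcal M_\theta(S)}\ \sum_{x\in S}P\{x\}\log\frac{P\{x\}}{Q\{x\}}\ \in[0,\infty].$$

It is lower semicontinuous in $\theta$, and an EL estimator is any of its minimizers. We also set

$$L(P):=\Lambda(P,\theta_0)-\inf_\theta\Lambda(P,\theta),$$

so that $2nL(P_n)$ is the EL ratio statistic for $\theta=\theta_0$.

For $x\in S$, define the *maximal mass* and the *cost* of $x$ by

$$\rho^S_\theta(x):=\max_{Q\in\mathcal M_\theta(S)}Q\{x\},\qquad c^S_\theta(x):=-\log\rho^S_\theta(x)\ge0,$$

with $\rho_\theta^S=0$ if $\mathcal M_\theta(S)$ is empty. Maximal masses are classical in the theory of moment problems [20]. They increase with $S$, and we put $\rho_\theta(x):=\sup_{S\ni x}\rho^S_\theta(x)$. The pair $(\theta,S)$ is *feasible* if $\rho^S_\theta>0$ on $S$. In that case $Q_x$ denotes a measure that attains $\rho^S_\theta(x)$.

**Proposition 1.** *For every $\theta$ and every p.m. $P$ with finite support $S$,*

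$$\int c^S_\theta\,dP-\log(\ell+1)\ \le\ \Lambda(P,\theta)\ \le\ \int c^S_\theta\,dP. \tag{1}$$

**Proof.** If $(\theta,S)$ is not feasible, all terms are infinite. Otherwise write $\rho=\rho^S_\theta$. The measure $Q=\sum_xP\{x\}Q_x$ satisfies $Q\{x\}\ge P\{x\}\rho(x)$, which gives the upper bound.

A vertex of the polytope $\mathcal M_\theta(S)$ has at most $\ell+1$ atoms. Hence $\sum_xQ\{x\}/\rho(x)\le\ell+1$ for every vertex, and by linearity for every $Q\in\mathcal M_\theta(S)$. Jensen's inequality gives

$$\sum_xP\{x\}\log\frac{Q\{x\}}{P\{x\}\rho(x)}\le\log\sum_x\frac{Q\{x\}}{\rho(x)}\le\log(\ell+1),$$

which is the lower bound. □

In Example 1 with $v=1$, formula (12) below gives $\rho_\theta(x)=1/(1+(x-\theta)^2)$. There EL resembles the Cauchy maximum likelihood estimator, whose high breakdown point is known [21,22]. As in those papers, we shall weigh the loss on the clean observations against the gain on the outliers. A new feature is that the loss depends on $S$, which the outliers control.

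**Lemma 1.** *Suppose that the convex hull of $g(S,\theta)$ contains the closed ball of radius $r>0$ about the origin. Then, for every nonzero measure $\nu\ge0$ on $S$ and every $x\in S$,*

$$\rho^S_\theta(x)\ge\frac{\nu\{x\}}{\nu(S)+r^{-1}\|\int g(\cdot,\theta)\,d\nu\|}.\qquad\text{In particular,}\quad\rho^S_\theta(x)\ge\frac1{1+r^{-1}\|g(x,\theta)\|}. \tag{2}$$

**Proof.** Every vector $w$ is the integral of $g(\cdot,\theta)$ against a nonnegative measure on $S$ of mass $\|w\|/r$. Add to $\nu$ such a measure for $w=-\int g(\cdot,\theta)\,d\nu$, and normalize. The second inequality is the case $\nu=\delta_x$. □

### 2.2. The General Formula

For $0<\varepsilon<1$, let $\mathcal U_\varepsilon$ be the family of measures $(1-\varepsilon)P_n+\varepsilon H$, where $H$ is any finitely supported p.m. on $\mathcal X$. Let $\mathcal U^{(m)}\subset\mathcal U_{m/(n+m)}$ consist of the empirical measures obtained by adding $m$ arbitrary points to the sample.

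The estimator *resists* a family $\mathcal U$ if there is a compact $K\subset\Theta$ such that $\inf_{\Theta\setminus K}\Lambda(P,\cdot)>\inf_K\Lambda(P,\cdot)$ for all $P\in\mathcal U$. Minimizers then exist and lie in $K$. It *breaks down* on $\mathcal U$ if, for every compact $K$, some $P\in\mathcal U$ satisfies $\inf_\Theta\Lambda(P,\cdot)<\inf_K\Lambda(P,\cdot)$. Its *breakdown point* is the value of $\varepsilon$ that separates these two behaviors on $\mathcal U_\varepsilon$. For the ratio statistic, the two behaviors are boundedness and unboundedness of $L$.

For finite $S\supset\mathbf X$, define

$$a(\theta,S):=\frac1n\sum_{i=1}^nc^S_\theta(X_i),\qquad b(\theta,S):=\max_{x\in S}\big(c^S_{\theta_0}(x)-c^S_\theta(x)\big)^+ .$$

Thus $a$ is the average cost of a clean observation at $\theta$, and $b$ is the most that an outlier can save when $\theta_0$ is replaced by $\theta$. Put

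$$\beta_n:=\liminf_{b\to\infty}\frac ab,\qquad\varepsilon_n^*:=\frac{\beta_n}{1+\beta_n}. \tag{3}$$

The lower limit is taken over feasible pairs. We set $\beta_n=\infty$ if $b$ is bounded, and $\varepsilon_n^*=1$ if $\beta_n=\infty$.

Let $r$ be the radius of a ball provided by Assumption 1(b), and let $T$ be finite. Apply Lemma 1 at $\theta_0$, with $\nu$ the restriction to $S$ of an element of $\mathcal M_{\theta_0}(S\cup T)$. With $C_T:=\log(1+r^{-1}\max_T\|g(\cdot,\theta_0)\|)$, we obtain

$$c_{\theta_0}^{S\cup T}\ge c^S_{\theta_0}-C_T\ \text{ on }S,\qquad\text{and hence}\qquad b(\theta,S\cup T)\ge b(\theta,S)-C_T. \tag{4}$$

Taking instead $\nu\in\mathcal M_\theta(S)$ gives

$$b(\theta,S)\le\log\big(1+r^{-1}\omega(\theta)\big),\qquad\omega(\theta):=\sup_Q\Big\|\int g(\cdot,\theta_0)\,dQ\Big\|, \tag{5}$$

where the supremum is over finitely supported $Q\in\mathcal M_\theta$.

Two conditions connect the ratio statistic with the estimator:

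- **(C1)** $\min_i\rho_\theta(X_i)\to0$ as $\theta\to\infty$.
- **(C2)** For every compact $K$, $b$ is bounded on the feasible pairs with $\theta\in K$.

By (5), condition (C2) holds whenever $\omega$ is locally bounded. This includes every model of the form $g(x,\theta)=u(x)-\mu(\theta)$.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

1. *If $\varepsilon<\varepsilon_n^*$, then $L$ is bounded on $\mathcal U_\varepsilon$. Under (C1), the EL estimator resists $\mathcal U_\varepsilon$.*
2. *If $\varepsilon>\varepsilon_n^*$, then $L$ is unbounded on $\mathcal U_\varepsilon$. Under (C2), the EL estimator breaks down on $\mathcal U_\varepsilon$.*
3. *If $\varepsilon_n^*>0$, then (C2) holds.*

*Thus $\varepsilon_n^*$ is always the breakdown point of the ratio statistic. It is that of the estimator if $\varepsilon_n^*>0$ and (C1) holds, or if $\varepsilon_n^*=0$ and (C2) holds.*

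**Proof.** Let $P\in\mathcal U_\varepsilon$ have support $S$. By Lemma 1, $(\theta_0,S)$ is feasible. If $(\theta,S)$ is not feasible, then $\Lambda(P,\theta)=\infty$. Otherwise (1) gives

$$\Lambda(P,\theta)-\Lambda(P,\theta_0)\ge(1-\varepsilon)a(\theta,S)-\varepsilon b(\theta,S)-a(\theta_0,\mathbf X)-\log(\ell+1). \tag{6}$$

(1) Choose $\beta'$ with $\varepsilon/(1-\varepsilon)<\beta'<\beta_n$. By (3), there is $t$ such that all feasible pairs satisfy

$$b\le t+a/\beta'. \tag{7}$$

The right-hand side of (6) is then at least $\delta a-C$, where $\delta=1-\varepsilon-\varepsilon/\beta'>0$. Since $a\ge0$, we get $L\le C$. Moreover $a(\theta,S)\ge-n^{-1}\log\min_i\rho_\theta(X_i)$. Under (C1), the left-hand side of (6) therefore tends to $+\infty$ as $\theta\to\infty$, uniformly in $P$.

(2) There are feasible pairs $(\theta_k,S_k)$, with values $a_k,b_k$, such that $b_k\to\infty$ and $(1-\varepsilon)a_k-\varepsilon b_k\to-\infty$. Let $z_k$ attain the maximum that defines $b_k$. Let $H_k$ be a mixture of $\delta_{z_k}$ and the uniform law on $S_k$. Give the latter a positive weight so small that

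$$\int\big(c^{S_k}_{\theta_k}-c^{S_k}_{\theta_0}\big)\,dH_k\le-b_k+1.$$

The measure $P^{(k)}=(1-\varepsilon)P_n+\varepsilon H_k$ has support $S_k$, so (1) yields

$$\Lambda(P^{(k)},\theta_k)-\Lambda(P^{(k)},\theta_0)\le(1-\varepsilon)a_k-\varepsilon b_k+1+\log(\ell+1)\longrightarrow-\infty .$$

Hence $L$ is unbounded. Under (C2), inequality (6) bounds $\Lambda(P^{(k)},\theta)-\Lambda(P^{(k)},\theta_0)$ from below, uniformly in $k$ and in $\theta\in K$, for each compact $K$. The estimator therefore breaks down.

(3) Let $K$ be compact. By Assumption 1(a) and a finite covering of $K$, there is a finite set $T$ such that the convex hulls of $g(T,\theta)$, $\theta\in K$, contain a common ball about the origin. By Lemma 1, the pairs $(\theta,S\cup T)$ with $\theta\in K$ and $S\supset\mathbf X$ are feasible, and $a$ is bounded on them. Inequality (7), with any $0<\beta'<\beta_n$, bounds $b(\theta,S\cup T)$. Then (4) bounds $b(\theta,S)$. □

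### 2.3. Polynomial and Semialgebraic Models

Formula (3) involves the sample, and the proof above uses outliers of arbitrarily small mass. We now remove both features. Let $V$ be the linear span of the constants and of all the functions $g_j(\cdot,\theta)$.

**Assumption 2.** (a) *$N:=\dim V$ is finite.*

(b) *The sets $\mathcal X$, $\Theta$ and the function $g$ are semialgebraic.*

Both parts hold for *polynomial models*, in which $g$ is a polynomial in $(x,\theta)$ and $\mathcal X,\Theta$ are described by finitely many polynomial inequalities.

A finite set is *determining* if no nonzero $f\in V$ vanishes on it. The sample is in *general position* if $n\ge N$ and any $N$ observations form a determining set.

Fix a finite determining set $A$ such that the origin is interior to the convex hull of $g(A,\theta_0)$. For finite $S\supset A$, define $b$ as before; (4) and (5) remain valid, with $r$ now provided by $A$. Put

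$$\alpha(\theta,S):=\max_{x\in A}c^S_\theta(x),\qquad\beta_g:=\liminf_{b\to\infty}\frac\alpha b,\qquad\varepsilon_g:=\frac{\beta_g}{1+\beta_g}, \tag{8}$$

with the conventions of (3).

**Theorem 2.** *Let Assumptions 1 and 2(a) hold, and let the sample be in general position.*

1. *The number $\beta_g$ depends only on the model and on $\theta_0$, and*
$$\Big(1-\frac{N-1}n\Big)\beta_g\le\beta_n\le\beta_g .$$
*In particular, $\varepsilon_g-(N-1)/n\le\varepsilon_n^*\le\varepsilon_g$. The validity of (C1) does not depend on the sample.*
2. *Let $X_1,X_2,\dots$ be i.i.d. from $P_0\in\mathcal M_{\theta_0}$, with $P_0(f=0)=0$ for all nonzero $f\in V$. Assume (C1), and let $\varepsilon<\varepsilon_g$. There is a nonrandom compact set that, almost surely for all large $n$, contains the EL estimators of all $P\in\mathcal U_\varepsilon$.*

*If Assumption 2(b) holds as well, then:*

3. *The number $\varepsilon_g$ is rational. Under (C1), it is positive if and only if (C2) holds.*
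4. *There is a constant $C_g$, independent of $n$ and of the sample, with the following property. The conclusions of Theorem 1(1) hold for $\mathcal U^{(m)}$ if $m<(n-N+1)\beta_g$, and those of Theorem 1(2) hold for $\mathcal U^{(m)}$ if $m>n\beta_g+C_g$.*

The proof uses two lemmas. The first transfers mass from a determining set to any other point.

**Lemma 2.** *Let $B\subset S$ be determining and let $x\in\mathcal X$. Choose coefficients $\xi_v$ such that $f(x)=\sum_{v\in B}\xi_vf(v)$ for all $f\in V$, and put $|\xi|=\sum_v|\xi_v|$. Then, for every $\theta$,*

$$c_\theta^{S\cup\{x\}}(x)\le\max_{v\in B}c^S_\theta(v)+\log|\xi| .$$

**Proof.** We may assume that $\rho:=\min_B\rho^S_\theta>0$. For $v\in B$ let $Q_v$ attain $\rho^S_\theta(v)$. The signed measure $\delta_x-\sum_v\xi_v\delta_v$ annihilates $V$. Hence

$$\frac1{|\xi|}\Big[\rho\,\delta_x+\sum_{v\in B}\big(|\xi_v|Q_v-\rho\,\xi_v\delta_v\big)\Big]$$

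has total mass one and integrates $g(\cdot,\theta)$ to zero. Each term of the sum is a nonnegative measure, so the mass at $x$ is at least $\rho/|\xi|$. □

The second lemma shows that a bounded number of points can do the work of any support. It adapts the maximal-volume argument used for quantitative forms of Steinitz's theorem [23].

**Lemma 3.** *If $(\theta,S)$ is feasible, there is $S'\subset S$ with at most $2\ell+2$ points such that*

$$c_\theta^{S'\cup\{x\}}(x)\le c^S_\theta(x)+\log(\ell+1)\qquad\text{for all }x\in S .$$

**Proof.** Write $\rho=\rho^S_\theta$ and $y(x)=\rho(x)\,(1,g(x,\theta))$. These vectors span a space of dimension $k\le\ell+1$. Choose $v_1,\dots,v_k\in S$ that maximize the volume spanned by $y(v_1),\dots,y(v_k)$. By Cramer's rule, $y(x)=\sum_j\xi_j(x)y(v_j)$ with $|\xi_j(x)|\le1$.

We have $k^{-1}\sum_jQ_{v_j}=k^{-1}\sum_j\rho(v_j)\delta_{v_j}+\nu$ with $\nu\ge0$. By Carathéodory's theorem, some measure $\nu'\ge0$ on at most $\ell+1$ points of $S$ gives $(1,g(\cdot,\theta))$ the same integral as $\nu$ does. Let $S'$ consist of these points and the $v_j$. Then

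$$\nu'+\frac1k\sum_j\big(1-\xi_j(x)\big)\rho(v_j)\delta_{v_j}+\frac1k\rho(x)\delta_x$$

belongs to $\mathcal M_\theta(S'\cup\{x\})$ and gives $x$ mass at least $\rho(x)/k$. □

**Proof of Theorem 2.** (1) Let $(\theta,S)$ be feasible, with $S\supset\mathbf X$. The $N$ observations of lowest cost form a determining set, and each has cost at most $na(\theta,S)/(n-N+1)$. By Lemma 2 and (4), the pair $(\theta,S\cup A)$ is feasible, and

$$\alpha(\theta,S\cup A)\le\frac{n\,a(\theta,S)}{n-N+1}+C,\qquad b(\theta,S\cup A)\ge b(\theta,S)-C .$$

This proves the lower bound on $\beta_n$.

Conversely, let $(\theta,S)$ be feasible, with $S\supset A$. In the same way, $(\theta,S\cup\mathbf X)$ is feasible, and

$$\max_ic_\theta^{S\cup\mathbf X}(X_i)\le\alpha(\theta,S)+C,\qquad b(\theta,S\cup\mathbf X)\ge b(\theta,S)-C. \tag{9}$$

Hence $\beta_n\le\beta_g$. Replacing $\mathbf X$ in (9) by another choice of $A$ shows that $\beta_g$ does not depend on $A$. Lemma 2 also shows that (C1) is equivalent to

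$$\min_{x\in A}\rho_\theta(x)\to0\quad\text{as }\theta\to\infty. \tag{10}$$

(2) Given fewer than $N$ observations, some nonzero $f\in V$ vanishes at all of them, and almost surely it does not vanish at the next one. By induction, any $N$ observations are almost surely determining.

The vector $g(X_1,\theta_0)$ is centered and is not concentrated on a hyperplane. Hence the convex hull of $g(\mathbf X,\theta_0)$ eventually contains a nonrandom ball about the origin. By (2) and the law of large numbers, $a(\theta_0,\mathbf X)$ and the constant $C_A$ in (4) are eventually bounded by nonrandom constants.

Choose $\eta\in(0,1)$ with $(1-\varepsilon)(1-\eta)\beta_g>\varepsilon$. Call a set of $N$ observations *good* if it is determining and its coefficients in Lemma 2 satisfy $|\xi|\le M$ for every $x\in A$. Take $M$ so large that $N$ independent observations fail to be good with probability less than $\eta^N$. We have $\binom{\lceil\eta n\rceil}N/\binom nN\to\eta^N$. By the strong law for U-statistics, every set of $\lceil\eta n\rceil$ observations therefore contains a good subset, almost surely for all large $n$.

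Apply this to the $\lceil\eta n\rceil$ observations of lowest cost, whose costs are at most $a(\theta,S)/(1-\eta)$. We obtain $\alpha(\theta,S\cup A)\le a(\theta,S)/(1-\eta)+\log M$. Thus (4) and (6) give, with nonrandom $C$,

$$\Lambda(P,\theta)-\Lambda(P,\theta_0)\ge(1-\varepsilon)(1-\eta)\,\alpha(\theta,S\cup A)-\varepsilon\,b(\theta,S\cup A)-C .$$

As in the proof of Theorem 1(1), this is at least $\delta\alpha(\theta,S\cup A)-C'$, with nonrandom $\delta>0$ and $C'$. We conclude by (10).

(3) If $b$ is bounded, then $\varepsilon_g=1$. Suppose it is not. Given a feasible pair with $S\supset A$, let $z$ attain $b(\theta,S)$, and take $S'$ from Lemma 3. Replace $S$ by $A\cup S'\cup\{z\}$. The pair remains feasible, costs at $\theta$ increase by at most $\log(\ell+1)$, and costs at $\theta_0$ do not decrease. So $\alpha$ increases, and $b$ decreases, by at most $\log(\ell+1)$. In (8) we may therefore restrict attention to sets $S=A\cup\{s_1,\dots,s_{2\ell+3}\}$, with repetitions allowed.

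We use two standard facts [24,25]. Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic (Tarski–Seidenberg). Every semialgebraic $\phi:[1,\infty)\to[1,\infty)$ satisfies $\phi(t)\sim ct^p$ as $t\to\infty$, for some $c>0$ and some rational $p\ge0$.

Maximal masses are values of linear programs. Hence the set of feasible $(\theta,s_1,\dots,s_{2\ell+3})$ is semialgebraic, and so are the functions $e^\alpha$ and $e^b$ on it. It follows that

$$\phi(t):=\inf\{e^\alpha:\ e^b\ge t\}\sim ct^p$$

with $p$ rational. Every pair satisfies $e^\alpha\ge\phi(e^b)$, so $\beta_g\ge p$. For each $t$, some pair has $e^b\ge t$ and $e^\alpha\le2\phi(t)$, so $\beta_g\le p$. Thus $\varepsilon_g$ is rational.

Assume (C1) and (C2). By (10), a bound on $\alpha$ confines $\theta$ to a compact set, and then (9) and (C2) bound $b$. Hence $\phi$ is unbounded and $p>0$. Conversely, $\varepsilon_g>0$ implies (C2), by part (1) and Theorem 1(3).

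(4) If $m<(n-N+1)\beta_g$, then $m/(n+m)<\varepsilon_n^*$, and Theorem 1(1) applies.

For the other assertion, let $\beta_g<\infty$ and put $b':=\max_S(c^S_\theta-c^S_{\theta_0})^+$. Over the restricted pairs of part (3), the function

$$t\mapsto\inf\{e^{b'}:\ e^b\ge t,\ e^\alpha\le2\phi(t)\}$$

is finite and semialgebraic. It is therefore $O(t^{p'})$ for some $p'\ge0$. For large $t$ we thus have feasible pairs $(\theta_t,S_t)$, with $|S_t|\le k:=|A|+2\ell+3$, such that

$$b\ge\log t,\qquad\alpha\le\beta_g\log t+C,\qquad b'\le p'\log t+C .$$

Let $m>n\beta_g+C_g$, where $C_g:=k(p'+1)$. Add each point of $S_t$ to the sample once, and put the remaining outliers at a point that attains $b$. The resulting empirical measure $P$ has support $S_t\cup\mathbf X$. By (1), (4) and (9),

$$(n+m)\big[\Lambda(P,\theta_t)-\Lambda(P,\theta_0)\big]\le\big[n\beta_g+kp'-(m-k)\big]\log t+O(1)\longrightarrow-\infty$$

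as $t\to\infty$. We conclude as in Theorem 1(2). □

### 2.4. Mean–Covariance Models

Let $\mathcal X=\mathbb R^q$. Consider the model $\mathbb EX=\mu(\theta)$, $\operatorname{Var}X=\Sigma(\theta)$, where $\mu,\Sigma$ are continuous and $\Sigma(\theta)$ is positive definite. With $\bar x:=(1,x^\top)^\top$, it reads

$$\mathbb E\,\bar X\bar X^\top=M_\theta:=\begin{pmatrix}1&\mu(\theta)^\top\\ \mu(\theta)&\Sigma(\theta)+\mu(\theta)\mu(\theta)^\top\end{pmatrix}.$$

Every positive definite matrix equals $\int\bar x\bar x^\top d\nu$ for some finitely supported $\nu\ge0$, so Assumption 1(a) holds. The space $V$ consists of the polynomials of degree at most two, and $N=(q+1)(q+2)/2$. Let $\lambda_-(\theta)\le1\le\lambda_+(\theta)$ be the extreme eigenvalues of $M_\theta$.

**Theorem 3.** *In a mean–covariance model,*

$$\varepsilon_g=\liminf_{\lambda_+(\theta)\to\infty}\ \frac{\log\big(1/\lambda_-(\theta)\big)}{\log\big(\lambda_+(\theta)/\lambda_-(\theta)\big)}, \tag{11}$$

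*with the value $1$ if $\lambda_+$ is bounded. Suppose also that $\lambda_+/\lambda_-\to\infty$ as $\theta\to\infty$, and that the sample is in general position and satisfies Assumption 1(b). Then the EL estimator has breakdown point $\varepsilon_n^*\in[\varepsilon_g-(N-1)/n,\ \varepsilon_g]$.*

**Proof.** If $Q\in\mathcal M_\theta$ gives mass $w$ to $x$, then $M_\theta-w\bar x\bar x^\top$ is positive semidefinite. If this matrix is positive definite, some finitely supported $Q\in\mathcal M_\theta$ gives $x$ mass at least $w$. We recover the classical Chebyshev-type formula

$$\rho_\theta(x)=\frac1{\bar x^\top M_\theta^{-1}\bar x}=\frac1{1+(x-\mu(\theta))^\top\Sigma(\theta)^{-1}(x-\mu(\theta))}. \tag{12}$$

For a fixed determining set $B$, the vectors $\bar x$, $x\in B$, span $\mathbb R^{q+1}$. Hence

$$c\,\lambda_-(\theta)\le\min_{x\in B}\rho_\theta(x)\le C\lambda_-(\theta). \tag{13}$$

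Also $\omega\le C\lambda_+$. By (5) and (13), all feasible pairs satisfy

$$\alpha\ge\log(1/\lambda_-)-C,\qquad b\le\log\lambda_++C. \tag{14}$$

The lines spanned by the vectors $\bar x$ are dense among all lines through the origin. For each $\theta$ there is therefore $z$ with $\|\bar z\|^2\rho_\theta(z)\ge\lambda_+/2$, whereas $\|\bar z\|^2\rho_{\theta_0}(z)\le C$. For each $x\in A\cup\{z\}$, take a finitely supported element of $\mathcal M_\theta$ with mass at least $\rho_\theta(x)/2$ at $x$. Let $S$ be the union of their supports. Then $(\theta,S)$ is feasible, and it attains both bounds in (14) up to additive constants. Thus

$$\beta_g=\liminf_{\lambda_+\to\infty}\frac{\log(1/\lambda_-)}{\log\lambda_+},$$

which is (11).

Condition (C2) follows from (5). If $\varepsilon_g>0$ and $\lambda_+/\lambda_-\to\infty$, then (11) forces $\lambda_-\to0$ as $\theta\to\infty$. By (13), this is (10). Theorems 1 and 2(1) complete the proof. □

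### 2.5. Other Cressie–Read Divergences

For $\gamma\notin\{0,1\}$, the Cressie–Read divergence between p.m.'s on $S$ is

$$D_\gamma(Q,P)=\frac{\sum_xQ\{x\}^\gamma P\{x\}^{1-\gamma}-1}{\gamma(\gamma-1)} .$$

The limits $\gamma=0$ and $\gamma=1$ give EL and exponential tilting. The estimator of index $\gamma$ minimizes $\min_{Q\in\mathcal M_\theta(S)}D_\gamma(Q,P)$, and resistance and breakdown are defined as before.

For $\gamma>0$, $D_\gamma$ is an increasing function of the Rényi divergence

$$I_\gamma(Q,P)=\frac1{\gamma-1}\log\sum_xQ\{x\}^\gamma P\{x\}^{1-\gamma},$$

extended to $\gamma=1$ by continuity. Put $\Delta_n:=\min_{Q\in\mathcal M_{\theta_0}(\mathbf X)}I_\gamma(Q,P_n)$.

**Theorem 4.** *Consider a mean–covariance model in which $\Sigma$ is unbounded and $\lambda_-(\theta)\to0$ as $\theta\to\infty$. Let the sample be in general position and satisfy Assumption 1(b).*

1. *If $\gamma<0$, the estimator breaks down on $\mathcal U_\varepsilon$ for every $\varepsilon$.*
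2. *If $\gamma>0$, it resists $\mathcal U_\varepsilon$ when $\varepsilon+(N-1)/n<(1-\varepsilon)e^{-\Delta_n}$, and it breaks down when $\varepsilon>1/2$. For i.i.d. observations from an absolutely continuous $P_0\in\mathcal M_{\theta_0}$, $\Delta_n\to0$ almost surely.*

**Proof.** (1) The estimator minimizes $\sum_xQ\{x\}^\gamma P\{x\}^{1-\gamma}$. Fix a compact $K$, and let $\kappa=\max_K\|\Sigma(\theta)\|$ in operator norm. Choose $\theta^*$ and a unit eigenvector $e$ of $\Sigma(\theta^*)$ whose eigenvalue exceeds $4\kappa$. Put $z_t=te$. By (12), for large $t$,

$$\sup_{\theta\in K}\rho_\theta(z_t)\le(\kappa+o(1))t^{-2},\qquad\rho_{\theta^*}(z_t)\ge4\kappa t^{-2}.$$

The matrices $M_{\theta^*}-2\kappa t^{-2}\bar z_t\bar z_t^\top$ thus dominate $M_{\theta^*}/2$, and they converge as $t\to\infty$. Their limit is interior to the cone generated by the $\bar x\bar x^\top$, $x\in S$, for some finite $S\supset\mathbf X$. For large $t$ there is consequently $Q\in\mathcal M_{\theta^*}(S\cup\{z_t\})$ with mass $2\kappa t^{-2}$ at $z_t$ and with masses on $S$ bounded away from zero.

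Let $H$ be the equal mixture of $\delta_{z_t}$ and the uniform law on $S$. The criterion at $\theta^*$ is at most $(\varepsilon/2)^{1-\gamma}(2\kappa t^{-2})^\gamma+O(1)$. On $K$ it is at least $(\varepsilon/2)^{1-\gamma}((\kappa+o(1))t^{-2})^\gamma$. Since $\gamma<0$, the former is eventually smaller.

(2) We follow the affinity argument known from parametric models [17]. It rests on two facts.

- (i) If $P\ge wP'$ and $Q\ll P'$, then $I_\gamma(Q,P)\le I_\gamma(Q,P')-\log w$. This follows from the definition.
- (ii) If $Q^{(k)}(E_k)\to1$ and $P^{(k)}(E_k)\le p$, then $\liminf_kI_\gamma(Q^{(k)},P^{(k)})\ge-\log p$. For $\gamma<1$, Hölder's inequality on $E_k$ and on its complement bounds the sum in $I_\gamma$ by $p^{1-\gamma}+o(1)$. For $\gamma\ge1$, use that $I_\gamma$ is nondecreasing in $\gamma$.

By (i), the criterion at $\theta_0$, measured by $I_\gamma$, is at most $\Delta_n-\log(1-\varepsilon)$ on $\mathcal U_\varepsilon$. Let $\theta_k\to\infty$. By (13), at least $n-N+1$ observations have maximal mass at most $C\lambda_-(\theta_k)\to0$. Apply (ii) with $E_k$ the complement of these observations. For any sequence in $\mathcal U_\varepsilon$, the lower limit of the criterion at $\theta_k$ is at least $-\log(\varepsilon+(N-1)/n)$. This proves resistance.

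Now let $\varepsilon>1/2$. Choose $\theta_k$ such that one coordinate has second moment $s_k^2\to\infty$. There is a finitely supported $H_k\in\mathcal M_{\theta_k}$ under which this coordinate takes only the values $\pm s_k$. Indeed, the two probabilities can be chosen to match its mean, and the other coordinates can be taken as affine functions of it plus independent, finitely supported noise.

Contaminate with $H_k$. By (i), the criterion at $\theta_k$ is at most $-\log\varepsilon$. By Chebyshev's inequality, the elements of $\mathcal M_\theta$ give uniformly vanishing mass to the support of $H_k$ when $\theta$ ranges over a compact $K$. By (ii), the criterion on $K$ is at least $-\log(1-\varepsilon)-o(1)$, which is eventually larger. The estimator breaks down.

Finally, write $G_i=g(X_i,\theta_0)$, with average $\bar G$. Choose $M$ such that $\mathbb E[G_1G_1^\top\mathbf 1\{\|G_1\|\le M\}]$ is invertible, and let $\Omega_n$ be its empirical version. Weights proportional to $1-\bar G^\top\Omega_n^{-1}G_i\mathbf 1\{\|G_i\|\le M\}$ satisfy the moment condition. Almost surely they are $(1+o(1))/n$, uniformly in $i$. Hence $\Delta_n\to0$. □

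## 3. Examples

We write $\asymp$ for equality up to bounded positive factors.

**Example 1 (continued).** Let $n\ge3$ and let the observations be distinct. Here $\lambda_+\asymp1+\theta^2+v(\theta)$ and $\lambda_-=v(\theta)/\lambda_+$. Suppose that $\Theta=\mathbb R$ and $v(\theta)\asymp|\theta|^p$ at infinity. By Theorem 3, the breakdown point is $0$ for $p\ge2$. For $p<2$ it is

$$\varepsilon_n^*=\varepsilon_g=\frac{2-p}{4-p}.$$

The first equality holds because (12) gives every observation a cost of at least $(2-p)\log|\theta|-C$, while $b\le2\log|\theta|+C$, for large $|\theta|$. With $v(\theta)=(1+\theta^2)^{p/2}$, every rational number in $[0,1)$ occurs in Theorem 2(3).

For $v(\theta)=2\theta$ on $\Theta=(0,\infty)$, the limit $\theta\to0$ has $\lambda_+$ bounded and $\lambda_-\to0$, so it does not affect (11). The breakdown point is $1/3$. Theorem 4 applies to this model as well.

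**Example 2 (multivariate structures).** Taking the traces of $M_\theta$ and $M_\theta^{-1}$ gives

$$\lambda_+\asymp1+\|\mu\|^2+\operatorname{tr}\Sigma,\qquad1/\lambda_-\asymp1+\mu^\top\Sigma^{-1}\mu+\operatorname{tr}\Sigma^{-1}.$$

For an unknown mean and a known covariance matrix, (11) gives $1/2$ in every dimension. This is the largest value possible for a translation equivariant estimator [13]. For $\mu=\theta\in(0,\infty)^q$ and $\Sigma=\operatorname{diag}(\theta)$, it gives $1/3$.

Let $q\ge2$, $\mu=0$, and let $\Sigma$ be unknown with determinant one. Then $\lambda_+\le\lambda_-^{-(q-1)}$, and equality occurs with arbitrarily large $\lambda_+$. The value is $1/q$, as for Tyler's shape functional [26].

**Example 3 (known central moments).** Let $\mathcal X=\Theta=\mathbb R$ and $g_j(x,\theta)=(x-\theta)^j-\mu_j$ for $1\le j\le k$, where $\mu_1=0$ and $k\ge2$. Let $k'$ be the largest even integer not exceeding $k$. Markov's inequality gives $\rho_\theta(x)\le\mu_{k'}(x-\theta)^{-k'}$, so (C1) holds. Since $\omega(\theta)\le C(1+|\theta|)^k$, inequality (5) then gives $\beta_n\ge k'/k$.

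For the converse, let $\theta\to+\infty$ and $S=\mathbf X\cup(\mathbf X+\theta-\theta_0)\cup\{2\theta\}$. Because $S$ contains the shifted sample, Lemma 1 applies at $\theta$ with a fixed radius. The measure $\nu=\theta^{-k'}(\delta_{X_i}+\delta_{2\theta})$ gives $g(\cdot,\theta)$ a bounded integral, since the leading terms cancel for odd $j$. Hence $a\le k'\log\theta+C$.

The polynomial $(x-\min_iX_i)^k$ is nonnegative on $S$ and has a fixed mean under $\mathcal M_{\theta_0}$. At $z=X_1+\theta-\theta_0$ we therefore have $\rho^S_{\theta_0}(z)\le C\theta^{-k}$, while $\rho^S_\theta(z)\ge c$. Thus $b\ge k\log\theta-C$, and the breakdown point is exactly

$$\varepsilon_n^*=\frac{k'}{k+k'} .$$

It is $1/2$ when the variance is known. It falls to $2/5$ when the third moment is imposed as well, and it returns to $1/2$ with the fourth.

**Example 4 (regression with leverage points).** Let $x=(u,y)\in\mathbb R^d\times\mathbb R$, $\Theta=\mathbb R^d$ and $e_\theta=y-u^\top\theta$. Take

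$$g(x,\theta)=\big(ue_\theta,\ e_\theta^2-\sigma^2,\ \|u\|^2-\tau^2\big),$$

with $\sigma,\tau$ known. Suppose that any $d$ of the $u_i$ are linearly independent. At least $n-d+1$ observations satisfy $|u_i^\top\theta|\ge c\|\theta\|$, and $\rho_\theta\le\sigma^2/e_\theta^2$. Also $\omega(\theta)\le C(1+\|\theta\|^2)$. Hence (C1) holds and $\beta_n\ge(n-d+1)/n$.

Now let $\theta-\theta_0$ tend to infinity orthogonally to $u_1,\dots,u_{d-1}$. Form $S$ by adding the points $(u_i,\,y_i+u_i^\top(\theta-\theta_0))$ to the sample. Lemma 1 gives $a\le2n^{-1}(n-d+1)\log\|\theta\|+C$, and the $n$th added point gives $b\ge2\log\|\theta\|-C$. The breakdown point, against outliers in both $u$ and $y$, is therefore

$$\varepsilon_n^*=\frac{n-d+1}{2n-d+1}.$$

If the last component of $g$ is dropped, then $\varepsilon_n^*=0$. To see this, fix $\theta\ne\theta_0$ and add to the same $S$ the point $(u,u^\top\theta)$, with $u=t(\theta-\theta_0)$. As $t\to\infty$, $a$ stays bounded and $b\to\infty$.

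## 4. Conclusions

We obtained the breakdown point of the EL ratio statistic in every moment condition model satisfying Assumption 1, and that of the EL estimator under the conditions of Theorem 1. It is governed by the rates at which maximal masses change with the parameter. In polynomial models, for samples in general position, it is a rational number independent of the sample up to $O(1/n)$. Suitable overidentifying restrictions thus protect EL against gross errors, without truncation and without a reference model.

The results concern outliers that are added to the sample, since replacing observations can also destroy Assumption 1(b). They do not determine a positive breakdown point of the estimator when (C1) fails, as is typical for bounded orthogonality functions. Finally, a positive breakdown point keeps the bias bounded but need not make it small. This is consistent with the simulations in [9], where truncation reduces the bias under moderate contamination.
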